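# Temporal Difference Learning with a Separate Learning Rate for Each Weight: A Doubly Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a game-playing program whose evaluation function is a weighted sum of $d$ features. Some features need faster tuning than others, so each weight gets its own learning rate, and the rates change during training. The TD($C_{tk}$) method of Gurvits, Lin and Hanson allows such rates, but its convergence theory covers only rates in fixed proportions. Monte Carlo learning converges under all rates satisfying the usual summability conditions. In this paper, we ask how much bootstrapping can be added before this property is lost. We measure bootstrapping by the skewness $\tau$ of the method, which is $0$ for Monte Carlo. If $\tau\le d^{-c2^d}$, for an absolute constant $c$, the method converges with probability 1 for all chains, all sets of $d$ independent features and all such rates. If $\tau$ exceeds about $2^{-2^{d-4}}$, it can diverge. For $m$-step TD, a lookahead exponential in the number of weights is therefore both necessary and sufficient. The proof rests on a new area inequality for products of projections.

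## 1 Introduction

A program which learns to evaluate chess positions may count material, mobility and passed pawns. Material matters in every game, while passed pawns matter in only some. It is natural to train the corresponding weights at different speeds, and to revise the speeds as experience accumulates. We would like to know when this can be done freely.

Gurvits, Lin and Hanson [5] define a general method, TD($C_{tk}$), which gives weight $C_{tk}$ to the $k$-step prediction error at time $t$. Their update rule contains a vector of learning rates $\alpha_n$ which may change at every epoch $n$. Their convergence results concern the case $\alpha_n=\alpha/n$, and their notion of robust anti-stability covers every fixed $\alpha$. We take the update rule as it was written. *Which methods converge for every chain, every set of $d$ features, and every schedule of rates?*

Earlier work restricts either the features or the rates. With lookup tables, the standard methods are maximum-norm contractions, and arbitrary schedules are harmless [6, 10]. With general features, the known guarantees use a common rate [11], a common adaptive rate with a projection [9], or rates that are balanced in the long run [3]. The choice of clocks also affects average-reward TD [1]. Arbitrary schedules are harmless as well when the mean update matrix is symmetric and positive definite (see [2]), as it is for Monte Carlo. One can perturb this last case, but the permissible perturbation then depends on the conditioning of the features. It is not clear from these results that any amount of bootstrapping is safe for all features.

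Updating one weight at a time amounts to multiplying projections, and the closest mathematical work is on such products. For orthogonal projections onto $K$ subspaces of $\mathbb R^d$, Kirchheim, Kopecká and Müller [7] bound the squared displacement of an orbit by its loss of squared norm. Their constant depends only on $K$ and $d$. Our problem requires oblique projections, a bound on the *area* swept by the orbit, and the order of growth of the constant. We are not aware of earlier results giving these. Our counterexample borrows an idea from the divergent products of Paszkiewicz, Kopecká and Müller (see [8]): long words in a few projections can imitate many projections, and these can turn a vector at little cost.

Our results are (1) convergence for every schedule when the skewness is at most $d^{-c2^d}$, and (2) divergence for some schedule when it exceeds $(2^{2^{d-3}}-1)^{-1/2}$. Both bounds have the form

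$$\log_2\log_2(1/\tau)=d+O(\log\log d).$$

In the first part of the paper, we prove the area inequality. In the second part, we derive convergence with probability one. In the third part, we construct the counterexample. Finally, we apply the results to $m$-step TD, TD($\lambda$) and orthogonal projections.

## 2 Notations and Basic Facts

Fix a discount factor $\gamma\in(0,1]$ and a bound $\ell\le\infty$ on the length of a walk. The setting of [5] is $\gamma=1$ and $\ell=\infty$. A *chain* is a finite absorbing Markov chain with bounded rewards, whose states are all reachable and whose walks are absorbed within $\ell$ steps. Figure 1 lists our notations.

| Symbol | Meaning |
|---|---|
| $s(t)$ | state at time $t$ |
| $X_i\in\mathbb R^d$ | features of state $i$, taken to be $0$ if $i$ is absorbing |
| $X$ | matrix with columns $X_i$, assumed to have rank $d$ |
| $R_{tk}$ | discounted reward collected in the $k$ steps after time $t$ |
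| $\lvert x\rvert,\ \lVert G\rVert,\ \lVert G\rVert_F$ | Euclidean, operator and Frobenius norms |
| $P_N$ | orthogonal projection onto the subspace $N$ |
| $E_i$ | diagonal matrix with a single $1$, in position $i$ |

Figure 1: Notations.

Each epoch uses an independent walk and performs

$$w_{n+1}=w_n+Diag(\alpha_n)\Delta w,\qquad \Delta w=\sum_{t\ge0}\ \sum_{1\le k\le\infty}C_{tk}\left(R_{tk}+\gamma^kX_{s(t+k)}^Tw_n-X_{s(t)}^Tw_n\right)X_{s(t)}.$$

For $k=\infty$ the middle term is zero. As in [5], we assume $\sum_{t<l}\sum_k|C_{tk}|=O(l)$.

Let $W$ be the upper triangular matrix with $W_{tt}=\sum_kC_{tk}$ and $W_{t,t+k}=-\gamma^kC_{tk}$. Then

$$\Delta w=b_n-A_nw_n,\qquad A_n=\sum_{r,t}W_{rt}X_{s(r)}X_{s(t)}^T. \tag{1}$$

The pairs $(A_n,b_n)$ are independent and identically distributed. They have finite second moments, because the length of a walk has an exponential tail. We write $\bar A$ and $\bar b$ for their means.

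**Definition 1** *A schedule $\alpha_n\ge0$ is* admissible *if $\alpha_n$ is chosen before the $n$th walk, possibly depending on the past, and with probability 1*

$$\sum_n\alpha_{n,i}=\infty,\qquad\sum_n\alpha_{n,i}^2<\infty\qquad\text{for every } i.$$

**Definition 2** *A real matrix $A$ is* definite *if $H=(A+A^T)/2$ is positive definite. Its* skewness *is*

$$\tau(A)=\|H^{-1/2}(A-H)H^{-1/2}\|.$$

*A method is* definite *if the leading $l\times l$ block $W_l$ of $W$ is definite for every finite $l\le\ell$. Its skewness is $\tau(C)=\sup_l\tau(W_l)$.*

**Remark:** Definiteness is close to necessary even for a single weight. If $p^TW_lp<0$, a path of $l$ states with the scalar features $p_t$ gives $\bar A<0$. Monte Carlo has $W=I$ and skewness $0$.

**Lemma 1** *For a definite method, $\bar A$ is definite and $\tau(\bar A)\le\tau(C)$.*

**Proof:** Given weight vectors $v$ and $w$, let $p$ and $q$ be their sequences of predictions along a walk. By (1), $v^T\bar Aw=E(p^TWq)$. This is positive when $v=w\ne0$, because $X$ has rank $d$ and every state is reachable. By the Cauchy–Schwarz inequality,

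$$\tfrac12|v^T(\bar A-\bar A^T)w|\le\tau(C)\,E\sqrt{(p^TWp)(q^TWq)}\le\tau(C)\sqrt{(v^T\bar Av)(w^T\bar Aw)}.$$

□

**Definition 3** *For a definite matrix $B$ and a subspace $N$, let $\Pi_N$ be the projection along $N$ onto $\{x:P_NBx=0\}$. If the columns of $J$ are a basis of $N$, then*

$$I-\Pi_N=J(J^TBJ)^{-1}J^TB. \tag{2}$$

*We write $\Pi_a$ when $N$ is spanned by the vector $a$.*

These projections describe the training of a single weight. Suppose that $A=Y^TBY$, where $Y$ is nonsingular with columns $a_1,\dots,a_d$. Adjusting $w_i$ until $(Aw)_i=0$ is the map

$$Z_i=I-E_iA/A_{ii}.$$

In the coordinates $x=Yw$, this map is $\Pi_{a_i}$.

## 3 An Area Inequality for Products of Projections

In this section $B=I+S$, where $S^T=-S$ and $\|S\|\le1$. We fix a skew-symmetric bilinear form $\omega$ with $|\omega(x,y)|\le|x||y|$, and define

$$Area(x_0,\dots,x_m)=\sum_{k=1}^m\omega(x_{k-1},x_k)+\omega(x_m,x_0).$$

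Figure 2 collects the elementary facts that we need.

> 1. $|x-\Pi_Nx|\le|P_NBx|$. Hence $\|I-\Pi_N\|\le2$ and $\|\Pi_N\|\le3$.
> 2. $|(I-\Pi_N)^Ty|\le2|P_Ny|$.
> 3. Let $\dim N=\dim N'$ and $\delta=\|P_N-P_{N'}\|$. Then $\|\Pi_{N'}-\Pi_N\|\le12\delta$. There is also a vector $h(N,N')=(I-P_N)\nu$ of length $\delta$, with $\nu\in N'$ and $|\nu|\le1$.
> 4. Area is invariant under translation, and additive when a polygon is cut along a chord. Moreover $Area(x,y,z)=\omega(y-x,z-y)$, and $|Area(x_0,\dots,x_m)|\le(\sum_k|x_k-x_{k-1}|)^2$.

Figure 2: Facts about projections and areas.

Facts 1 and 2 follow from (2) with $J$ orthonormal, since then $\|(J^TBJ)^{-1}\|\le1$. For Fact 3, write

$$\Pi_{N'}-\Pi_N=\Pi_{N'}(P_N-P_{N'})(I-\Pi_N)-(I-\Pi_{N'})\Pi_N.$$

Each term has norm at most $6\delta$. For the second, use Fact 1 and $P_NB\Pi_N=0$. The vector $h$ exists because $\delta=\|(I-P_N)P_{N'}\|$ for subspaces of equal dimension. We fix one such vector for each pair. Fact 4 follows from bilinearity.

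### 3.1 Moves and Their Costs

We will merge consecutive projections into longer moves, and repeat this $d$ times. Each round raises the dimension of a subspace attached to the move.

**Definition 4** *A* dictionary *of rank $j$ and size $K$ consists of at most $K$ subspaces of dimension $j$ and at most $K$ lines through the origin. A* move *from $x$ to $x'$ is a representation*

$$x'-x=\nu+Gu,\qquad\nu\in N,\quad\|G\|_F\le1,$$

*where $N$ is one of the subspaces, and each column of $G$ lies on one of the lines. The number of columns is arbitrary. The* cost *of the move is*

$$|\nu|^2+|u|^2+|P_NBx|^2+|G^TBx|^2.$$

We assume $K\ge d\ge2$. The notation $U\lesssim V$ means that $U\le K^cV$ for an absolute constant $c$.

Consider a path $x_0,\dots,x_m$ whose $k$th move goes from $x_{k-1}$ to $x_k$, with data $N_k,G_k,u_k$ and cost $\sigma_k$. Put

$$\sigma(r,s]=\sum_{r<k\le s}\sigma_k,\qquad \sigma=\sigma(0,m].$$

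Write $P_k$ and $\Pi_k$ for the projections belonging to $N_k$, and let

$$z_k=\Pi_kx_k,\qquad D_k=\Pi_{k+1}-\Pi_k.$$

Since $|x_k-x_{k-1}|^2\le2\sigma_k$, Fact 1 gives

$$|P_kBx|^2+|G_k^TBx|^2+|x-\Pi_kx|^2\lesssim\sigma_k\qquad\text{for }x=x_{k-1}\text{ and }x=x_k. \tag{3}$$

Let $\eta_k=\|(I-P_k)G_k\|_F$ and $\delta_k=\|P_k-P_{k+1}\|$. Facts 1 and 3 give

$$\|\Pi_kG_k\|_F\le3\eta_k,\qquad\|D_k\|\le12\delta_k. \tag{4}$$

The *mass* of the path is $\sum_{k=1}^m\eta_k^2+\sum_{k=1}^{m-1}\delta_k^2$. Finally, let $\Theta$ be the least number such that $|x_s-x_r|^2\le\Theta\,\sigma(r,s]$ for all $r<s$. It is finite, since $\Theta\le2m$.

**Lemma 2** *For $1\le a\le b\le m$, the indices $a,\dots,b-1$ can be split into two sets $\mathcal C$ and $\mathcal P$ so that*

$$z_b-z_a=\sum_{a<k\le b}\Pi_kG_ku_k+\sum_{k\in\mathcal C}D_kv_k+\sum_{k\in\mathcal P}D_kx_k, \tag{5}$$

*where $\sum_{k\in\mathcal C}|v_k|^2\le K^2\Theta\,\sigma(a,b]$. The set $\mathcal P$ has fewer than $K$ elements, and is empty if $N_a=N_b$.*

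**Proof:** Since $\Pi_{k+1}$ annihilates $N_{k+1}$,

$$z_{k+1}-z_k=\Pi_{k+1}G_{k+1}u_{k+1}+D_kx_k.$$

Regard $N_a,\dots,N_b$ as a walk on at most $K$ vertices, in which edge $k$ leads from $N_k$ to $N_{k+1}$. Erase each loop as soon as it closes. This splits the edges into simple cycles, whose union is $\mathcal C$, and a simple path $\mathcal P$ from $N_a$ to $N_b$.

The matrices $D_k$ sum to zero around a cycle. On a cycle with first edge $f$ and last edge $l$, we may therefore replace $x_k$ by $v_k=x_k-x_f$. The cycle has at most $K$ edges, and each satisfies $|v_k|^2\le\Theta\,\sigma(f,l]$. Every cycle runs between two consecutive visits to its starting vertex. Thus cycles with the same starting vertex occupy disjoint time intervals, and there are at most $K$ starting vertices. □

For the terms in $\mathcal P$, note that

$$D_kx_k=(I-\Pi_k)x_k-(I-\Pi_{k+1})x_k. \tag{6}$$

The two vectors on the right lie in $N_k$ and $N_{k+1}$. By (3), their squared lengths are $\lesssim\sigma_k+\sigma_{k+1}$.

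### 3.2 Merging a Block of Moves

**Lemma 3** *There is an absolute constant $c_0>0$ such that, with $\varepsilon=K^{-c_0}/2$, every path of mass less than $\varepsilon$ has $\Theta\le2K^{c_0}$.*

**Proof:** Suppose that the mass is less than some $\varepsilon\le1$. For $r<s$, apply (5) with $a=r+1$ and $b=s$. By (4), (6) and the Cauchy–Schwarz inequality,

$$|z_s-z_{r+1}|^2\lesssim(1+\varepsilon\Theta)\,\sigma(r,s].$$

By (3), the same bound holds for $|x_s-x_r|^2$. Hence $\Theta\le K^{c_0}(1+\varepsilon\Theta)$, where $c_0$ does not depend on $\varepsilon$. The stated choice of $\varepsilon$ proves the lemma. □

Call a path a *block* if its mass is less than $\varepsilon$ after its last move is deleted. Call the block *complete* if its full mass is at least $\varepsilon$. One move adds at most $2$ to the mass. Every block therefore has mass at most $3$, and by Lemma 3 it satisfies

$$|x_s-x_r|^2\lesssim\sigma(r,s]\qquad\text{for all }r<s. \tag{7}$$

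**Lemma 4** *Every block satisfies $|Area(x_0,\dots,x_m)|\lesssim\sigma$.*

**Proof:** Take a segment $x_r,\dots,x_s$ of the block. Let $N$ be a subspace used in it, at the moves $k_1<\dots<k_p$. We first show that the polygon

$$x_r,\ x_{k_1-1},\ x_{k_1},\ \dots,\ x_{k_p-1},\ x_{k_p},\ x_s \tag{8}$$

has absolute area at most $K^{c_1}\sigma(r,s]$, for an absolute constant $c_1$.

Delete the vertices $x_{k_i-1}$, and then $x_r$ and $x_s$. Each deletion removes a triangle. By (7), these triangles have total absolute area $\lesssim\sigma(r,s]$.

The remaining vertices are $y_i=x_{k_i}$. Put $f_i=y_i-z_{k_i}$. With indices read cyclically, replacing each $y_i$ by $z_{k_i}$ changes the area by

$$\sum_i\omega(f_i,f_{i+1})-\sum_i\omega(f_i,y_{i+1}-y_{i-1}).$$

By (3) and (7), this is again $\lesssim\sigma(r,s]$ in absolute value.

Between two visits to $N$, the set $\mathcal P$ in (5) is empty. Therefore

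$$|z_{k_{i+1}}-z_{k_i}|\lesssim\Big(\sum_{k_i<k\le k_{i+1}}(\eta_k^2+\delta_{k-1}^2)\Big)^{1/2}\sigma(k_i,k_{i+1}]^{1/2}.$$

Since the mass is at most $3$, the sum of these lengths is $\lesssim\sigma(r,s]^{1/2}$. Fact 4 now proves the claim about (8).

The rest of the area of the segment comes from disjoint subsegments which do not use $N$. By induction on $q$, a segment using $q$ different subspaces has absolute area at most $qK^{c_1}$ times its cost. Finally, $q\le K$. □

**Lemma 5** *For every dictionary of rank $j<d$ and size $K$, there is a dictionary of rank $j+1$ and size $3dK^2$ with the following property. Every complete block over the first can be replaced by a single move over the second, with the same endpoints and with cost $\lesssim\sigma$.*

**Proof:** Fix an orthonormal basis of each old subspace. The new lines are spanned by these basis vectors, by the columns of the matrices $\Pi_{N'}-\Pi_N$, and by the images of the old lines under the maps $\Pi_N$. There are at most $dK+dK^2+K^2\le3dK^2$ of them.

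The new subspaces are the spaces $N\oplus\mathbb Rh$ with $h\ne0$, where $h=h(N,N')$ or $h=(I-P_N)g$ for $g$ on an old line. There are at most $2K^2$ such pairs $(N,\mathbb Rh)$.

*The displacement.* For a complete block, write

$$x_m-x_0=(I-\Pi_m)x_m+(z_m-z_1)+\Pi_1G_1u_1-(I-\Pi_1)x_0.$$

Form $G$ by placing side by side all the matrices $\Pi_kG_k$ and $D_k$, together with one basis for each distinct subspace used in the block. Its columns lie on new lines, and $\|G\|_F^2\lesssim1$ by (4). By (3) and (5)–(7), we have $x_m-x_0=Gu$ with $|u|^2\lesssim\sigma$.

By Fact 2 and (3),

$$|(\Pi_kG_k)^TBx_k|^2\lesssim\sigma_k,\qquad|D_k^TBx_k|^2\lesssim\sigma_k+\sigma_{k+1},\qquad|P_kBx_k|^2\lesssim\sigma_k.$$

Sum these bounds over the parts of $G$, and replace every $x_k$ by $x_0$. The additional error is $\lesssim\|G\|_F^2\max_k|x_k-x_0|^2\lesssim\sigma$. Hence $|G^TBx_0|^2\lesssim\sigma$. Rescaling $G$ and $u$ makes $\|G\|_F\le1$ and preserves these bounds.

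*The subspace.* Consider the columns of all the matrices $(I-P_k)G_k$, together with all the vectors $h(N_k,N_{k+1})$. Their squared lengths sum to the mass, which lies between $\varepsilon$ and $3$. By (3), the squares of their inner products with the corresponding vectors $Bx_k$ sum to $\lesssim\sigma$. As above, this remains true with $x_0$ in place of $x_k$.

Some pair $(N,\mathbb Rh)$ receives at least $\varepsilon/(2K^2)$ of the mass. Taking $|h|=1$, we obtain $(h^TBx_0)^2\lesssim\sigma$. The subspace $N$ is used in the block, so $|P_NBx_0|^2\lesssim\sigma$ as well. Since $h\perp N$, the new subspace $N^+=N\oplus\mathbb Rh$ satisfies $|P_{N^+}Bx_0|^2\lesssim\sigma$.

The required move has data $N^+$, $G$, $u$ and $\nu=0$. □

### 3.3 The Inequality

**Theorem 1** *There is an absolute constant $c_2$ with the following property. Let $K\ge d\ge2$, and let $a_1,\dots,a_K$ be any nonzero vectors in $\mathbb R^d$. If each $x_k$ is obtained from $x_{k-1}$ by one of the projections $\Pi_{a_i}$, then*

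$$\max\left\{|x_m-x_0|^2,\ |Area(x_0,\dots,x_m)|\right\}\le K^{c_22^d}\sum_{k=1}^m|x_k-x_{k-1}|^2.$$

**Proof:** Let $\Gamma_j(K)\ge1$ be the least constant which bounds the left side by a multiple of the cost, for all paths over all dictionaries of rank $j$ and size $K$.

If $j=d$, then $|x_{k-1}|^2\le|Bx_{k-1}|^2\le\sigma_k$. Hence $|x_m-x_0|\le(2+\sqrt2)\sqrt\sigma$. The area equals $\sum_k\omega(x_{k-1},x_k-x_{k-1})-\omega(x_0,x_m-x_0)$. It follows that $\Gamma_d(K)\le12$.

If $j<d$, cut the path from left to right into complete blocks, followed by at most one incomplete block. By Lemma 5, the complete blocks form a path of rank $j+1$ whose cost is $\lesssim\sigma$. Lemma 4 bounds the areas inside all the blocks, and (7) bounds the displacement of the incomplete block. Attaching that block adds one triangle, whose area is bounded by the product of two displacements. Thus

$$\Gamma_j(K)\lesssim\Gamma_{j+1}(3dK^2).$$

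The successive sizes $K_j$ satisfy $3dK_j=(3dK)^{2^j}$. Multiplying the $d$ inequalities gives $\Gamma_0(K)\le K^{O(2^d)}$.

Finally, for a unit vector $a$, the step from $x$ to $\Pi_ax$ is a move of rank $0$ with $G=a$ and $u=-a^TBx$. Its cost is $2|x-\Pi_ax|^2$. □

## 4 Convergence with Probability One

Let $\Gamma=d^{c_22^d}$. Theorem 1 will give stability under a condition that involves only $d$. Once this is done, other constants may depend on the problem.

The next lemma uses the length of an orbit as a norm. This idea is standard for linear inclusions [12]. For the finite length of orbits of orthogonal projections, see [4].

**Lemma 6** *Let $A$ be a definite $d\times d$ matrix with $\tau(A)\le1/(4\Gamma)$. There is a norm $\|\cdot\|_*$ such that*

$$\|(I-\Lambda A)w\|_*\le\|w\|_*-|\Lambda Aw| \tag{9}$$

*for every $w$ and every diagonal $\Lambda\ge0$ with $\sum_i\Lambda_{ii}A_{ii}\le1$.*

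**Proof:** Let $H$ be the symmetric part of $A$, and take $Y=H^{1/2}$. Then $A=Y^T(I+S)Y$ with $\|S\|=\tau=\tau(A)$. We work in the coordinates $x=Yw$, and scale the columns $a_i$ of $Y$ to unit length.

A projection step from $x$ to $x'$ satisfies $(x'-x)^T(I+S)x'=0$. Hence

$$|x'|^2-|x|^2=-|x'-x|^2+2x^TSx'.$$

Sum this along an orbit, and put $\mathcal E=\sum_k|x_k-x_{k-1}|^2$. Theorem 1, with $\tau\,\omega(x,y)=x^TSy$, gives

$$|x_m|^2+\mathcal E\le|x_0|^2+2\tau\Gamma\mathcal E+2\tau|x_0||x_m|.$$

Since $\tau\le\tau\Gamma\le1/4$, every orbit satisfies

$$\mathcal E\le3|x_0|^2,\qquad|x_m|\le2|x_0|. \tag{10}$$

We next show that the length of an orbit is at most a constant times $|x_0|$. We use induction on the number of different indices in the orbit, the case of none being trivial. Let $N$ be the span of the vectors $a_i$ that are used. All steps fix $\Pi_Nx_0$. After subtracting this vector, we may assume that the orbit lies in $N$.

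Cut the orbit into shortest rounds that use every one of its indices, followed by an incomplete round. Let round $r$ start at $p_r$, and let its squared steps sum to $\mathcal E_r$. By the induction hypothesis and (10), the length of this round is at most a constant times $|p_r|$.

A complete round meets each hyperplane $a_i^TBx=0$ that is used. By Theorem 1, $|a_i^TBp_r|\le2\sqrt{\Gamma\mathcal E_r}$ for these $i$. These functionals separate the points of $N$, so $|p_r|^2\le L\mathcal E_r$ for a constant $L$. By (10),

$$\sum_{s\ge r}\mathcal E_s\le3L\mathcal E_r.$$

These tail sums therefore decrease geometrically. Hence $\sum_r|p_r|$ is at most a constant times $|x_0|$, with (10) covering the incomplete round. This completes the induction.

Define $\|w\|_*$ as the supremum of the lengths of the finite orbits starting at $Yw$. This is a norm, and

$$\|Z_iw\|_*\le\|w\|_*-|(Aw)_i|/\sqrt{A_{ii}}.$$

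The matrix $I-\Lambda A$ is a convex combination of $I$ and the $Z_i$, with weight $\Lambda_{ii}A_{ii}$ on $Z_i$. After multiplying the norm by a constant, we obtain (9). □

**Theorem 2** *There is an absolute constant $c$ such that the following holds for all $d\ge2$. Suppose that a definite method satisfies*

$$\tau(C)\le d^{-c2^d}.$$

*Then for every chain, every representation with $d$ weights, every initial weight vector and every admissible schedule, $w_n\to\bar A^{-1}\bar b$ with probability 1.*

**Proof:** Choose $c$ so that $d^{-c2^d}\le1/(4\Gamma)$. By Lemma 1, Lemma 6 applies to both $\bar A$ and $\bar A^T$. Put $\Lambda_n=Diag(\alpha_n)$ and $e_n=w_n-\bar A^{-1}\bar b$. Then

$$e_{n+1}=(I-\Lambda_n\bar A)e_n+\Lambda_n\xi_n,$$

where $E(\xi_n\mid past)=0$ and $E(|\xi_n|^2\mid past)=O(1+|e_n|^2)$.

Let $r_n=1+\max_{k\le n}|e_k|$. The martingale series $\sum_k\Lambda_k\xi_k/r_k$ has summable conditional variances, so it converges with probability 1. Fix an outcome for which this holds and the conditions of Definition 1 are met. Since $r_n$ is nondecreasing, summation by parts gives numbers $\epsilon_m\to0$ such that

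$$\Big|\sum_{m\le k<n}\Lambda_k\xi_k\Big|\le\epsilon_mr_n\qquad\text{for all }n\ge m. \tag{11}$$

Take $m$ so large that (9) applies to all $\Lambda_k$ with $k\ge m$. Let

$$U(n,k)=(I-\Lambda_{n-1}\bar A)\cdots(I-\Lambda_k\bar A).$$

We need two properties of these products.

First, $U(n,m)\to0$. Indeed, for $y_k=U(k,m)y$, inequality (9) gives $\sum_k|\Lambda_k\bar Ay_k|<\infty$. So $y_k$ converges. Each rate has infinite sum, so the limit is annihilated by $\bar A$ and must be $0$.

Second, $\sum_{m\le k<n}\|U(n,k+1)\Lambda_k\|$ is bounded by a constant depending only on $\bar A$. To see this, fix $q$ and put $y_k=\bar A^{-T}U(n,k+1)^Tq$. Then $y_{k-1}=(I-\Lambda_k\bar A^T)y_k$. Applying (9) for $\bar A^T$ gives

$$\sum_k|\Lambda_kU(n,k+1)^Tq|\le\|\bar A^{-T}q\|_*,$$

and we sum over the standard basis vectors $q$.

Now let $\zeta_n$ be the sum in (11). Subtracting it from the recursion and solving, we find

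$$e_n=U(n,m)e_m+\zeta_n-\sum_{m\le k<n}U(n,k+1)\Lambda_k\bar A\zeta_k.$$

Thus $|e_n|\le|U(n,m)e_m|+L\epsilon_mr_n$, where $L$ depends only on $\bar A$. Choosing $m$ with $L\epsilon_m\le1/2$ shows that $r_n$ is bounded. Then $\limsup_n|e_n|\le L\epsilon_m\sup_nr_n$ for all large $m$, so $e_n\to0$. □

The limit is the usual TD solution. It gives the true evaluation function whenever the features can represent that function.

## 5 Divergence with Few Weights

The size of the dictionary was squared at each round of Section 3. We now show that this squaring really occurs.

### 5.1 Many Projections from Few

Let

$$B_\tau=\begin{pmatrix}1&\tau\\-\tau&1\end{pmatrix},\qquad0\le\tau<1.$$

**Lemma 7** *Consider $M$ lines in the plane whose consecutive angles $\theta_1,\dots,\theta_M$ sum to $\pi$. With $B=B_\tau$, some product of the projections along these lines has the eigenvalue*

$$\mu=-\prod_i(\cos\theta_i+\tau\sin\theta_i). \tag{12}$$

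**Proof:** Put $a_\phi=(\cos\phi,\sin\phi)$ and $a_\phi^\perp=(-\sin\phi,\cos\phi)$. The projection along $a_\phi$ preserves the $a_\phi^\perp$ component, and its range is spanned by $v_\phi=a_\phi^\perp-\tau a_\phi$. Hence the projection along $a_{\phi+\theta}$ maps $v_\phi$ to $(\cos\theta+\tau\sin\theta)v_{\phi+\theta}$. Take the lines in order, and note that $v_{\phi+\pi}=-v_\phi$. □

**Lemma 8** *Let $B'$ be a definite $r\times r$ matrix with $\tau(B')<1$. Let $\mathcal Y\subset\mathbb R^{r+1}$ be a finite set of vectors with nonzero first coordinates. Let $\mathcal Y'\subset\mathbb R^r$ consist of nonzero vectors $a'$ such that $(0,a')$ lies in the span of two vectors of $\mathcal Y$.*

*Suppose that a product of projections along $\mathcal Y'$, defined by $B'$, has an eigenvalue $\mu$. Then for every $\eta>0$ there is a $b>0$ such that a product of projections along $\mathcal Y$, defined by $B=(b)\oplus B'$, has an eigenvalue within $\eta$ of $\mu$.*

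**Proof:** Given $a'$, let $a_1,a_2\in\mathcal Y$ span a plane $N$ containing $(0,a')$. This plane also contains a vector $(1,g)$. Write

$$\Pi_N(t,x')=(t,x')-p\,(1,g)-q\,(0,a').$$

The coefficients are determined by

$$t-p+b^{-1}g^TB'(x'-pg-qa')=0,\qquad a'^TB'(x'-pg-qa')=0.$$

As $b\to\infty$, this system tends to a nonsingular one, and

$$\Pi_N(t,x')\to(0,\Pi_{a'}(x'-tg)).$$

On the subspace $t=0$, the limit acts as $\Pi_{a'}$. Replace each factor $\Pi_{a'}$ of the given product by its $\Pi_N$. For large $b$, the resulting product has an eigenvalue within $\eta/2$ of $\mu$. Fix such a $b$.

It remains to show that $(\Pi_{a_1}\Pi_{a_2})^k\to\Pi_N$ as $k\to\infty$. Both factors fix the range of $\Pi_N$ and preserve $N$. Normalize so that $a_i^TBa_i=1$, and write $a_1^TBa_2=\beta+\beta'$ and $a_2^TBa_1=\beta-\beta'$. Then $|\beta|<1$ and $|\beta'|\le\tau(B')<1$. On $N$, the product $\Pi_{a_1}\Pi_{a_2}$ has rank at most one and trace $\beta^2-\beta'^2\in(-1,1)$. Its powers therefore tend to zero there. □

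**Proposition 1** *Let $d\ge4$ and $M=2^{2^{d-3}}$. There are a basis $a_1,\dots,a_d$ of $\mathbb R^d$ and positive angles $\theta_1,\dots,\theta_M$, with*

$$\sum_i\theta_i=\pi,\qquad\tan(\theta_i/2)\le(M-1)^{-1/2},$$

*which have the following property. For every $\tau\in[0,1)$ and $\eta>0$, there are $b_1,\dots,b_{d-2}>0$ such that, with $B=Diag(b_1,\dots,b_{d-2})\oplus B_\tau$, a product of the $\Pi_{a_i}$ has an eigenvalue within $\eta$ of (12).*

**Proof:** We eliminate one coordinate at a time from pairs of vectors, as in Fourier–Motzkin elimination. Let $m=d-2$. For $0\le k,i<m$, put

$$\beta_k=-2^{2^k},\qquad p_i=(\beta_0^i,\dots,\beta_{m-1}^i).$$

Take the following $d$ vectors in $\mathbb R\times\mathbb R^m\times\mathbb R$:

$$(1,0,0),\quad(1,0,-1),\quad(1,p_0,0),\ \dots,\ (1,p_{m-1},0).$$

They form a basis, because the $p_i$ form a nonsingular Vandermonde matrix. Subtracting either of the first two vectors from the others eliminates the first coordinate. This produces $(p_i,t)$ for $t\in\{0,1\}$.

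Let $f_k(z)=\prod_{l<k}(z-\beta_l)$. For $0\le k<m$, let $\mathcal Y_k$ consist of the vectors

$$y^k_{i,t}=\left(f_k(\beta_k)\beta_k^i,\ \dots,\ f_k(\beta_{m-1})\beta_{m-1}^i,\ t\right)$$

with integers $0\le i<m-k$ and $0\le t<2^{2^k}$. Their first coordinates are nonzero, and we have just produced $\mathcal Y_0$. Moreover,

$$y^k_{i+1,t}-\beta_k\,y^k_{i,t'}=\left(0,\ y^{k+1}_{i,\ t+2^{2^k}t'}\right).$$

So every vector of $\mathcal Y_{k+1}$ arises from a pair in $\mathcal Y_k$, as Lemma 8 requires.

The last set $\mathcal Y_{m-1}$ consists of the planar vectors $(f_{m-1}(\beta_{m-1}),t)$ with $0\le t<M$. Apply one invertible linear map to the last two coordinates of all our vectors, so that these become

$$\left(1,\ \frac{2t-(M-1)}{\sqrt{M-1}}\right).$$

This does not affect the eliminations. Consecutive slopes differ by $2/\sqrt{M-1}$, and the extreme slopes are $\pm\sqrt{M-1}$. Hence every angle between consecutive lines, including the one across the vertical, satisfies $\tan(\theta_i/2)\le(M-1)^{-1/2}$.

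Now apply Lemma 7 in the plane, and then apply Lemma 8 a total of $d-2$ times. □

### 5.2 The Chain and the Schedule

**Theorem 3** *Let $d\ge4$, and suppose that a definite method satisfies*

$$\tau(C)>\left(2^{2^{d-3}}-1\right)^{-1/2}.$$

*Then there are a chain with zero rewards, a representation with $d$ weights, and a deterministic admissible schedule with the following property. For Lebesgue almost every initial weight vector, the predictions are unbounded with probability 1. All the rates lie between two positive multiples of $1/n$.*

**Proof:** Choose $\tau$ with $(M-1)^{-1/2}<\tau<\min\{1,\tau(C)\}$. Since $\tan(\theta_i/2)<\tau$, every factor in (12) exceeds $1$. Proposition 1 gives $B$ and a basis, with matrix $Y$, for which some product of projections has spectral radius greater than $1$.

*The chain.* Choose $l\le\ell$ with $\tau'=\tau(W_l)>\tau$. By the normal form of a real skew-symmetric matrix, there are $p,q\in\mathbb R^l$ with

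$$[\,p\ \ q\,]^T\,W_l\,[\,p\ \ q\,]=B_{\tau'}.$$

Let the chain have $d+1$ equally likely starting states. One of them begins a deterministic path of $l$ states, whose features are $\sqrt{\tau/\tau'}\,(0,\dots,0,p_t,q_t)$. This walk contributes $0\oplus(\tau/\tau')B_{\tau'}$ to (1).

The difference between $B$ and this contribution is a positive diagonal matrix. The other $d$ starting states are absorbed at once. Give them suitable multiples of the $d$ coordinate vectors as features, so that they supply this difference. Finally, multiply all feature vectors by $Y^T$. Then $X$ has rank $d$, and $\bar A=Y^TBY/(d+1)$.

*The schedule.* By Section 2, some product of the maps $Z_i$ for $\bar A$ has spectral radius greater than $1$. We have $\exp(-tE_i\bar A)\to Z_i$ as $t\to\infty$. Replace each factor $Z_i$ by $\exp(-t(E_i+\eta I)\bar A)$, first taking $t$ large and then $\eta>0$ small.

This gives a periodic, piecewise constant, positive diagonal matrix $\Lambda(t)$. Over one period, the equation $\dot w=-\Lambda(t)\bar Aw$ multiplies $w$ by a matrix $F$ of spectral radius greater than $1$. The matrices $A_n$ are bounded, so by slowing time we may assume $\|\Lambda(t)\|\,\|A_n\|<1$. Put

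$$Diag(\alpha_n)=\Lambda(\log n)/n.$$

*Divergence.* Let $F_j$ be the product of the matrices $I-Diag(\alpha_n)A_n$ over those $n$ for which $\log n$ lies in the $j$th period. The martingale series $\sum_nDiag(\alpha_n)(A_n-\bar A)$ converges with probability 1. Within a period, the partial products have uniformly bounded size and total variation. Summation by parts and Gronwall's inequality therefore show that replacing $A_n$ by $\bar A$ changes $F_j$ by $o(1)$. What remains is an Euler approximation of $F$ whose mesh tends to zero. Thus $F_j\to F$ with probability 1.

Split $\mathbb R^d$ into the invariant subspace of $F$ belonging to the eigenvalues of largest modulus, and its invariant complement. In suitable norms, $F$ expands the first by a factor of at least $\rho_1>1$, and has norm less than $\rho_1$ on the second. Consider the cone in which the first component is at least as large as the second. For all large $j$, the matrix $F_j$ preserves this cone and expands the first component by a fixed factor greater than $1$.

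All earlier factors are invertible. Hence, with probability 1, the initial vectors with bounded orbits form a proper subspace. Fubini's theorem gives the claim for the weights. It follows for the predictions because $X$ has rank $d$. □

## 6 Instances

### 6.1 Multi-Step TD

Suppose that $C_{tk}=C_k$, $\gamma<1$ and $\ell=\infty$. Then $W$ is a Toeplitz matrix with symbol $f(z)=\sum_kC_k(1-\gamma^kz^k)$. If $Re\,f>0$ on the unit circle, Parseval's identity shows that the method is definite and that

$$\tau(C)=\max_{|z|=1}\frac{|Im\,f(z)|}{Re\,f(z)}.$$

For $m$-step TD, $f(z)=1-\gamma^mz^m$, so $\tau(C)=\gamma^m/\sqrt{1-\gamma^{2m}}$. Theorems 2 and 3 give the following.

**Corollary 1** *Let $d\ge4$. There is an absolute constant $c'$ such that $m$-step TD with $d$ weights converges on every problem, under every admissible schedule, if*

$$m\log_2(1/\gamma)\ge c'\,2^d\log_2d.$$

*It diverges on some problem, under some admissible schedule, if*

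$$m\log_2(1/\gamma)<2^{d-4}.$$

### 6.2 TD($\lambda$)

For $\gamma<1$ and $\ell=\infty$, the symbol $f(z)=(1-\gamma z)/(1-\lambda\gamma z)$ maps the unit circle onto the circle with diameter $[f(1),f(-1)]$. Therefore

$$\tau(C)=\frac{\gamma(1-\lambda)}{\sqrt{(1-\gamma^2)(1-\lambda^2\gamma^2)}}.$$

For $\gamma=1$ and $2\le\ell<\infty$, we have $\|I-W_\ell\|\le1-\lambda^{\ell-1}$ when $0<\lambda\le1$. Together with a direct calculation for $W_2$, this gives

$$(1-\lambda)/2\le\tau(C)\le\lambda^{1-\ell}-1.$$

In both cases, for each $d$, an interval of values $\lambda<1$ is safe for all problems and all admissible schedules. Its length is doubly exponentially small in $d$. For example, undiscounted TD($\lambda$) with $\lambda=1-10^{-18}$ can diverge with ten weights, on walks of at most two steps.

### 6.3 Orthogonal Projections

**Corollary 2** *Let $L_d$ be the least constant such that*

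$$|x-Fx|^2\le L_d\left(|x|^2-|Fx|^2\right)$$

*for every $x$ and every product $F$ of orthogonal projections drawn from any $d$ hyperplanes through the origin of $\mathbb R^d$. For $d\ge4$,*

$$\frac{\sqrt{2^{2^{d-3}}-1}}{2\pi}\le L_d\le d^{c_22^d}.$$

**Proof:** The upper bound is Theorem 1 with $S=0$. For the lower bound, take $\tau=0$ in Proposition 1. The projections are then orthogonal for the inner product defined by $B$. Applying the inequality to the real and imaginary parts of an eigenvector, and letting $\eta\to0$, gives $|1-\mu|^2\le L_d(1-\mu^2)$. Here $\mu=-\prod_i\cos\theta_i<0$, and $1-\mu^2\le\sum_i\theta_i^2\le2\pi(M-1)^{-1/2}$. □

**Remark:** Our two bounds on $\log(1/\tau)$ differ by a factor of order $\log d$, which we have not removed. They concern the worst case. In the counterexample, the features are extremely ill-conditioned, and the ratio between the rates is bounded but very large. We make no claim that a particular adaptive rule produces such a schedule. Theorem 2, on the other hand, applies to every rule whose rates are admissible.
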